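# Binary regression under a mixture of classical and Berkson errors: the exact minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural binary regression is considered, in which the dose is observed with an additive normal classical error and a multiplicative lognormal Berkson error. The error variances are known, and the distribution of the latent dose is unknown. We prove that the minimax risk equals
$$\exp\left\{-(8\pi^2+o(1))\frac{\log n}{(\log\log n)^2}\right\}.$$
The same rate, with the same constant, holds in every regular parametric dose–response model and for fully nonparametric estimation of the risk function. In particular, it holds in the linear excess-risk model of radio-epidemiology, where either error alone permits $\sqrt n$-consistent estimation. A minimum distance estimator with no smoothing parameter attains the rate.

## 1. Introduction and setup

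Consider the binary regression model
$$\mathbf P(y=1\mid x,\delta,u)=g(\xi),\qquad w=x+\delta,\qquad \xi=xe^{u}.\tag{1}$$
The response $y\in\{0,1\}$ and the measured dose $w$ are observed. The latent variable $x$ and the true dose $\xi$ are not. The classical error is $\delta$, the Berkson error is $e^u$, and $g$ is the dose–response function. The data are $n$ independent copies of $(w,y)$. Two assumptions are in force throughout.

(i) The variables $x,\delta,u$ are independent, $\delta\sim\mathcal N(0,\sigma_\delta^2)$ and $u\sim\mathcal N(0,\sigma_u^2)$. Both variances are known and positive.

(ii) The variable $x$ has an unknown law $G$ on $(0,\infty)$, and $g:(0,\infty)\to[0,1]$ is a Borel function.

We call $p(x)=\mathbf E\,g(xe^u)$, $x>0$, the *risk function*. It is the probability of response given $x$, and it determines $g$ almost everywhere. The class of all risk functions is denoted by $\mathcal P$.

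The main example is
$$g(\xi)=\frac{\beta_0+\beta_1\xi}{1+\beta_0+\beta_1\xi}.\tag{2}$$
With this $g$, model (1) is the homoscedastic version of the model of Masiuk et al. [10], [11] for thyroid cancer after the Chornobyl accident. In [10], regression calibration, SIMEX and corrected score methods were proposed to reduce the bias and were compared by simulation.

Yakovliev & Kukush [18] and Liubimov & Kukush [9] studied linear and polynomial regressions with both errors additive. They obtained $\sqrt n$-consistent estimators without specifying $G$. The stated purpose of [9] is to understand the binary model through its polynomial analogue.

Here we treat the binary model itself, and the analogy turns out to fail. When $G$ is unspecified, the minimax risk is
$$\exp\left\{-(8\pi^2+o(1))\frac{\log n}{(\log\log n)^2}\right\}.\tag{3}$$
This tends to zero more slowly than every power of $n$ and faster than every power of $\log n$. The upper bound requires nothing of $g$ or $G$ beyond (ii). The lower bound holds near every nonconstant risk function, in every direction, and near every dose distribution. Thus a parametric form of $g$ does not improve even the constant $8\pi^2$.

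For normal classical error, the optimal nonparametric rates over classes of finite smoothness are logarithmic (Fan & Truong [6]). A nonparametric estimator under a mixture of additive errors was given by Carroll, Delaigle & Hall [3]. Parametric regression with unspecified $G$ was studied by Taupin [15] and Butucea & Taupin [1]. The latter multiply the regression function by a weight that removes or smooths its singularities. For their examples with a nonremovable singular point, they obtain upper bounds of the form $\exp\{-C(\log n)^{r/2}\}$ with $r<1$, and they ask whether the rate $n^{-1/2}$ is always attainable. Chen, Gu & Kwon [4] exclude polynomial rates for regression on a nonanalytic transform of a latent variable. We know of no earlier minimax lower bound in model (1).

Several of our tools are borrowed. Clearing denominators by a weight appears in [1], and correction by an imaginary error is due to Stefanski [14]. Rational approximation with geometrically spaced nodes goes back to Newman [13]. Moment matching is a standard route to lower bounds; see Cai & Low [2]. Our matching rests on the mechanism behind the moment indeterminacy of the lognormal law, found by Stieltjes and Heyde [7]. The new ingredients are a meromorphic function that separates two given risk functions, and a moment matching built from the branching of $p$ at zero dose.

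Section 2 collects auxiliary statements. The estimator and its risk bound are in Section 3, and the lower bound is in Section 4. Section 5 derives the minimax rate (3), and Section 6 concludes.

We use the notation
$$L=\log n,\qquad \ell=\log L,\qquad \lambda=L/\ell^2,$$
and $n$ is always large enough. The standard normal density is $\varphi$. The class $\mathcal P$ is invariant under a change of the dose unit, so we take $\sigma_\delta=1$. The letter $I$ denotes a fixed nondegenerate compact interval in $(0,\infty)$. Constants $C$ and the symbols $O$, $o$ depend only on quantities that do not vary with $n$. In Section 3 they are uniform over all risk functions and dose distributions.

## 2. Auxiliary statements

For a function $p$ on $(0,\infty)$ write $\tilde p(v)=p(e^v)$. If $p\in\mathcal P$, then
$$\tilde p(v)=\frac1{\sigma_u}\int g(e^s)\,\varphi\Big(\frac{s-v}{\sigma_u}\Big)ds .$$
Hence $\tilde p$ is entire, real on the real axis, and
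$$|\tilde p(v)|\le \exp\{(\operatorname{Im}v)^2/(2\sigma_u^2)\}.\tag{4}$$
The same is true for the difference and for the average of two risk functions. Put
$$M(v)=\tilde p(v)-\tilde p(v-2\pi i).\tag{5}$$
If $M\equiv0$, then $\tilde p$ is periodic, so it is bounded by (4), and therefore constant. Thus $M\not\equiv0$ for every nonconstant risk function. In other words, $p$ has a branch point at zero. This rules out an exact corrected score with finite variance.

**Proposition 2.1.** *Let $p\in\mathcal P$ be nonconstant. Suppose that $\int S(w,y)^2\varphi(w-x_0)\,dw<\infty$ for $y=0,1$ and some $x_0$, and that $\mathbf E[S(w,y)\mid x]=0$ for all $x$ in an interval. Then $S=0$ a.e.*

*Proof.* The functions $f_y(z)=\int S(w,y)\varphi(w-z)\,dw$ are entire. The identity $\tilde p(v)(f_1-f_0)(e^v)=-f_0(e^v)$ holds on an interval, hence everywhere. Subtracting the same identity at $v-2\pi i$ gives $M(v)(f_1-f_0)(e^v)=0$. So $f_1=f_0=0$, and $S=0$ a.e. $\square$

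The next lemma is the correction of [14].

**Lemma 2.1.** *Let $h$ be entire and real on the real axis, with $|h(x+it)|\le \kappa e^{-x^2/8+3t^2/8}$ for all real $x,t$. Put $h^\circ(w)=\int h(w+it)\varphi(t)\,dt$. Then $h^\circ$ is real and bounded,*
$$\mathbf E\,h^\circ(x+\delta)=h(x)\quad\text{for every real }x,\qquad \int|(h^\circ)'(w)|\,dw\le C\kappa .$$

*Proof.* All integrals converge absolutely because $3/8<1/2$. The identity is the mean value property of $h$ under a rotation invariant normal law in the plane. Cauchy's estimate on unit discs gives
$$|h'(x+it)|\le\kappa\exp\{-(|x|-1)_+^2/8+3(|t|+1)^2/8\},$$
which yields the last bound. $\square$

**Lemma 2.2** (trapezoidal rule; [16], Theorem 5.1). *Let $W$ be analytic in the strip $|\operatorname{Im}v|<a$ and tend to zero uniformly there as $|v|\to\infty$. Suppose that $\int|W(v+it)|\,dv\le\kappa$ for $|t|<a$. Then for every $\tau>0$,*
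$$\Big|\tau\sum_{m\in\mathbf Z}W(m\tau)-\int W(v)\,dv\Big|\le\frac{2\kappa}{e^{2\pi a/\tau}-1}.$$

**Lemma 2.3.** *Let $\mu=\lambda$ or $\mu=\sqrt\lambda$, and let $C_0$ be fixed. Suppose that $\Phi$ is entire, $v_0\in[-\ell,\ell]$, $\Phi(v_0)\neq0$, and $|\Phi(v)|\le e^{C_0\mu}|\Phi(v_0)|$ for $|v-v_0|\le\sqrt\mu$. Let $v_1,\dots,v_{k'}$ be the zeros of $\Phi$ in the disc $|v-v_0|\le\ell^2$, counted with multiplicity. Then $k'=O(\mu/\ell)$ and*
$$|\Phi(v)|\ge e^{-o(\mu)}|\Phi(v_0)|\prod_{j=1}^{k'}|v-v_j|,\qquad -\ell\le v\le\ell .$$

*Proof.* Jensen's formula gives $k'\log(\sqrt\mu/\ell^2)\le C_0\mu$, and the logarithm is at least $\ell/5$. Consider the entire function
$$U(v)=\frac{\Phi(v)}{\Phi(v_0)}\prod_{j=1}^{k'}\frac{v_0-v_j}{v-v_j}.$$
On the circle $|v-v_0|=\sqrt\mu$, each factor of the product has modulus at most $1$. So $|U|\le e^{C_0\mu}$ inside the circle. The function $C_0\mu-\log|U|$ is nonnegative and harmonic for $|v-v_0|<\ell^2$, and it equals $C_0\mu$ at $v_0$. Harnack's inequality gives $\log|U(v)|\ge-O(\mu/\ell)$ for $|v-v_0|\le2\ell$. Finally, $\prod|v_0-v_j|\le\ell^{2k'}=e^{o(\mu)}$. $\square$

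## 3. Consistent estimation of the risk function

Let $F_{p,G}(t,j)=\mathbf P(w\le t,\ y=j)$, and define
$$\rho(F,F')=\max_{j=0,1}\sup_t|F(t,j)-F'(t,j)|.$$

### 3.1. Stability of the risk function

**Proposition 3.1.** *Fix $0<c<8\pi^2$. There is $n_0=n_0(c,I,\sigma_u)$ such that for $n\ge n_0$, all $p_0,p_1\in\mathcal P$ and all laws $G_0,G_1$ on $(0,\infty)$,*
$$\rho(F_{p_0,G_0},F_{p_1,G_1})\le \frac L{\sqrt n}\quad\Longrightarrow\quad\int_I|p_0-p_1|\,dG_0\le e^{-c\lambda}.$$

*Proof.* Choose $\gamma$ with $c/(2\pi^2)<\gamma<4$, and put
$$D=\gamma\lambda,\qquad p=(p_0+p_1)/2,\qquad q=(p_0-p_1)/2 .$$
We may assume that $|q(x_0)|>e^{-c\lambda}/2$ for some $x_0\in I$, since otherwise there is nothing to prove.

We will construct entire functions $f,h$ such that $f/h$ lies between $p_0$ and $p_1$ on a long interval. The score $yh(x)-f(x)$ then has conditional means of opposite signs under the two models, whatever $G_0$ and $G_1$ are. The argument has five steps.

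*Step 1. Factor out the zeros of $q$.*

By (4), Lemma 2.3 applies to $\tilde q$ with $\mu=\lambda$ and $v_0=\log x_0$. Let $v_1,\dots,v_k$ be those zeros that lie within distance $1/\ell$ of $[-\ell,\ell]$. Then $k=O(\lambda/\ell)$. Put $z_j=e^{v_j}$ and
$$\Pi_\pm(z)=\prod_{j=1}^k(z\pm z_j),\qquad B=\Pi_-/\Pi_+ .$$
The polynomials $\Pi_\pm$ are real. We have $|z_j|\le2L$ and $\operatorname{Re}z_j>0$, so $\Pi_+(x)\ge x^k$ and $|B(x)|\le1$ for $x>0$. Also
$$B(-z)=1/B(z),\qquad B(e^v)=\prod_{j=1}^k\tanh\frac{v-v_j}2 .$$
We claim that
$$e^{-c\lambda-o(\lambda)}|B(x)|\le|q(x)|\le e^{o(\lambda)}|B(x)|,\qquad 1/L\le x\le L.\tag{6}$$

For $v\in[-\ell,\ell]$ and $j\le k$, the number $|\tanh((v-v_j)/2)|$ lies between $|v-v_j|/(C\ell)$ and $C|v-v_j|$. Since $(C\ell)^{O(\lambda/\ell)}=e^{o(\lambda)}$, it suffices to prove (6) with $|B(e^v)|$ replaced by $\prod_{j=1}^k|v-v_j|$.

The lower bound follows from Lemma 2.3, because each of the remaining $O(\lambda/\ell)$ zeros is at distance at least $1/\ell$ from $v$. For the upper bound, apply the maximum principle to $\tilde q(v)/\prod_{j=1}^k(v-v_j)$. On the circle $|v|=2\ell$ its modulus is at most $e^{C\ell^2}$. This proves (6).

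The real function $q/B$ is continuous and has no zeros on $[1/L,L]$. Denote its sign by $\varsigma$.

*Step 2. Represent $p$ by an integral over the cut.*

Extend $p$ to $\mathbf C\setminus(-\infty,0]$ using the principal logarithm. By (4), the extension is bounded. Define
$$J(s)=\frac{\tilde p(s-\pi i)-\tilde p(s+\pi i)}{2\pi i},\qquad K(z,t)=\frac t{z+t}-\frac t{1+t}=\frac{t(1-z)}{(z+t)(1+t)},$$
$$T(z)=\int_{\mathbf R}J(s)B(e^s)K(z,e^s)\,ds .$$
The function $J$ is entire, real on $\mathbf R$, and bounded by a constant for $|\operatorname{Im}s|\le\pi$.

Integrate
$$\frac1{2\pi i}\,\frac{p(\zeta)}{B(\zeta)}\Big(\frac1{\zeta-z}-\frac1{\zeta-1}\Big)$$
over the boundary of an annulus slit along the negative axis. The circles contribute nothing as their radii tend to $0$ and $\infty$. The two sides of the slit contribute $T(z)$, because $1/B(-t)=B(t)$. The residue at $\zeta=z$ gives $p(z)/B(z)$. The other residues add up to a rational function of $z$ that has denominator $\Pi_-$ and is bounded at infinity. Therefore
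$$\Pi_+p=A+\Pi_-T,\tag{7}$$
where $A$ is a real polynomial of degree at most $k$.

On the circle $|z-2|=1$, both $p$ and $T$ are $O(1)$, and $|\Pi_\pm|\le(2L+3)^k=e^{O(\lambda)}$. Hence $|A|\le e^{O(\lambda)}$ there as well. The maximum principle, applied inside and outside the circle, gives
$$|A(z)|+|\Pi_+(z)|+|\Pi_-(z)|\le e^{O(\lambda)}(2+|z|)^k,\qquad z\in\mathbf C.\tag{8}$$

*Step 3. Replace the cut by poles.*

For $m\in\mathbf Z$ put $t_m=e^{m/D}$ and $\omega_m=D^{-1}J(m/D)B(t_m)$. Then $|\omega_m|\le C/D$. Let
$$T_1(z)=\sum_m\omega_mK(z,t_m).$$
In the strip $|\operatorname{Im}s|\le\pi-2/\ell$ we have $|B(e^s)|\le(C\ell)^k$. For $x>0$ we also have $|x+e^s|\ge(x+|e^s|)/(C\ell)$ there, and so $|K(x,e^s)|\le C\ell^2|K(x,|e^s|)|$. Moreover, $\int_{\mathbf R}|K(x,e^s)|\,ds=|\log x|$. Lemma 2.2 now gives
$$|T(x)-T_1(x)|\le(C\ell)^{k+3}e^{-2\pi(\pi-2/\ell)D}=e^{-2\pi^2D+o(\lambda)},\qquad 1/L\le x\le L.$$

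The poles of $T_1$ accumulate at zero. We replace the small ones by a single pole of order $N=\lceil\lambda\rceil$. Put
$$T_2(z)=T_1(z)-\sum_{t_m<\ell^{-2}}\frac{\omega_mt_m}{z+t_m}\Big(-\frac{t_m}z\Big)^N,\qquad Q(z)=z^N\prod_{t_m\ge\ell^{-2}}\Big(1+\frac z{t_m}\Big).$$
Note that
$$\sum_{t_m<\ell^{-2}}|\omega_m|t_m\le C\ell^{-2},\qquad\sum_{t_m\ge\ell^{-2}}\frac{|\omega_m|}{1+t_m}\le C\log\ell.\tag{9}$$
Thus $|T_1(x)-T_2(x)|\le C\ell^{-N}$ for $x\ge1/\ell$. Since $2\pi^2\gamma>c$, the lower bound in (6) yields
$$|B(x)|\,|T(x)-T_2(x)|\le|q(x)|/2,\qquad 1/\ell\le x\le L.\tag{10}$$

Both $Q$ and $R=QT_2$ are entire. To bound $R$, let $r\ge1/\ell$ and $|z|\le r$. For $t_m\ge\ell^{-2}$,
$$|Q(z)K(z,t_m)|=\Big|\frac{Q(z)}{1+z/t_m}\Big|\,\frac{|1-z|}{1+t_m}\le\frac{(1+r)Q(r)}{1+t_m}.$$
For $t_m<\ell^{-2}$, we use $|z^N-(-t_m)^N|/|z+t_m|\le N\ell r^N$. Summing with the help of (9), we obtain
$$|Q(z)|\le Q(r),\qquad |R(z)|\le CN(1+r)Q(r).\tag{11}$$

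*Step 4. Construct the separating score.*

Define
$$h=\varsigma\,\Pi_-\Pi_+Q\,e^{-z^2/4},\qquad f=\varsigma\,\Pi_-(AQ+\Pi_-R)\,e^{-z^2/4}.$$
These functions are entire and real on $\mathbf R$. By (7), $hp-f=hB(T-T_2)$ on $(0,\infty)$. By the choice of $\varsigma$, we have $hq\ge0$ on $[1/\ell,L]$. Since $p_0=p+q$ and $p_1=p-q$, inequality (10) gives
$$hp_0-f\ge hq/2\ge0,\qquad hp_1-f\le0\qquad\text{on }[1/\ell,L].\tag{12}$$
Let $a=\min I$. The upper bound in (6) gives
$$hq=\Pi_+^2\,|B|\,|q|\,Q\,e^{-x^2/4}\ge e^{-O(\lambda)}Q(a)\,q^2\quad\text{on }I.\tag{13}$$
Here $Q(a)\ge a^N\ge e^{-O(\lambda)}$.

Next we bound $h$ and $f$ from above. By (8) and (11), for $r\ge1/\ell$ and $|z|\le r$,
$$(|h(z)|+|f(z)|)\,|e^{z^2/4}|\le e^{O(\lambda)}(2+r)^{2k+1}Q(r).\tag{14}$$
Taking $r=1/\ell$ and using $Q(1/\ell)\le(a\ell)^{-N}Q(a)$, we get
$$|h|+|f|\le e^{O(\lambda)}\ell^{-N}Q(a)\qquad\text{on }(0,1/\ell].\tag{15}$$
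For $r\ge2$, compare the sum defining $\log Q(r)$ with an integral, and use the inequality $\int_0^Y\log(1+t)\,dt/t\le\frac12\log^2Y+2$ for $Y\ge1$. This gives
$$\log Q(r)\le N\log r+\log(1+r\ell^2)+\tfrac D2\log^2(r\ell^2)+2D .$$

Now take $r=2+|z|$ in (14). If $|z|\le\ell\sqrt L$, the logarithm of the right side is at most
$$(1+o(1))D\ell^2/8=(\gamma/8+o(1))L .$$
If $|z|>\ell\sqrt L$, it is at most $C\lambda\log^2|z|\le C|z|^2/\ell^2\le|z|^2/8$. Consequently, for all real $x,t$,
$$|h(x+it)|+|f(x+it)|\le n^{\gamma/8+o(1)}e^{-x^2/8+3t^2/8}.\tag{16}$$

*Step 5. Correct the score and compare its means.*

Let $S(w,y)=yh^\circ(w)-f^\circ(w)$. Given $x$, the response $y$ is independent of $\delta$. By Lemma 2.1 and (16), the mean of $S$ under $(p_j,G_j)$ is $\int(hp_j-f)\,dG_j$, and the total variation of $S(\cdot,y)$ is at most $n^{\gamma/8+o(1)}$. Integrating by parts and using the hypothesis on $\rho$, we find
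$$\int(hp_0-f)\,dG_0-\int(hp_1-f)\,dG_1\le n^{-(4-\gamma)/8+o(1)}.$$
By (12), the left side is at least
$$\frac12\int_Ihq\,dG_0-2\sup_{x\in(0,1/\ell)\cup(L,\infty)}(|h(x)|+|f(x)|).$$
For $x>L$, (16) gives $|h|+|f|\le1/n$. Combining this with (13) and (15), we obtain
$$\int_Iq^2\,dG_0\le e^{O(\lambda)}\big(\ell^{-N}+n^{-(4-\gamma)/8+o(1)}\big).$$
We have $\ell^{-N}\le e^{-\lambda\log\ell}$, $\gamma<4$ and $\lambda=o(L)$. So the right side is eventually smaller than $e^{-2c\lambda}/4$. The Cauchy–Schwarz inequality completes the proof. $\square$

### 3.2. The estimator

Let $\mathcal P_0\subset\mathcal P$ be any model for the risk function, and let $\widehat F$ be the empirical version of $F_{p,G}$. Following the minimum distance method of Wolfowitz [17], choose $\widehat p\in\mathcal P_0$ and a law $\widehat G$ on $(0,\infty)$ with
$$\rho(\widehat F,F_{\widehat p,\widehat G})\le\inf_{p\in\mathcal P_0,\,G}\rho(\widehat F,F_{p,G})+\frac1n .\tag{17}$$
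The functions $F_{p,G}$ are continuous in $t$ and have limits at $\pm\infty$, so they form a $\rho$-separable set. Taking the first suitable member of a fixed dense sequence makes the choice measurable.

**Theorem 3.1.** *For every $c<8\pi^2$ and all large $n$,*
$$\sup_{p\in\mathcal P_0,\,G}\mathbf E\int_I|\widehat p-p|\,dG\le e^{-c\lambda}.$$
*Moreover, for each $p\in\mathcal P_0$ and each $G$, almost surely $\int_I|\widehat p-p|\,dG\le e^{-c\lambda}$ for all large $n$.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [5], [12] states that an empirical distribution function deviates uniformly by more than $t$ with probability at most $2e^{-2nt^2}$. Apply it to the variable that equals $w$ if $y=j$ and $+\infty$ otherwise. Outside an event of probability at most $4e^{-2L^2/9}$, we have $\rho(\widehat F,F_{p,G})\le L/(3\sqrt n)$. Then (17) gives $\rho(F_{p,G},F_{\widehat p,\widehat G})\le L/\sqrt n$.

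Apply Proposition 3.1 with a positive constant $c'\in(c,8\pi^2)$. The loss is at most $1$, so the risk is at most $e^{-c'\lambda}+4e^{-2L^2/9}$. The exceptional probabilities are summable in $n$, which proves the second statement. $\square$

## 4. Indistinguishable risk functions

Let $P_{p,G}$ denote the law of $(w,y)$.

**Theorem 4.1.** *Fix $c>8\pi^2$, a nonconstant $p\in\mathcal P$, and a law $H$ with compact support in $(0,\infty)$. Let $p_n\in\mathcal P$ be any sequence with*
$$\sup_{x>0}|p_n(x)-p(x)|\le e^{-c\lambda}.$$
*Then there are compactly supported, absolutely continuous laws $G_n,G_n'$, both converging weakly to $H$, such that*
$$\big\|P_{p_n,G_n}^{\otimes n}-P_{p,G_n'}^{\otimes n}\big\|_{\mathrm{TV}}\to0 .$$
*If $H$ is absolutely continuous, then $G_n$ and $G_n'$ converge to $H$ in total variation.*

*Proof.* Choose $\gamma$ with $4<\gamma<c/(2\pi^2)$, and put $D=\gamma\lambda$ and $q=p_n-p$. Let $\tilde H$ be the law of $\log x$ under $H$. Below, $s$ ranges over a fixed compact neighbourhood of the support of $\tilde H$, and all bounds are uniform in $s$.

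*Step 1. Match all moments exactly.*

Take $M$ from (5), and let $M^*(v)=\tilde p(v)-\tilde p(v+2\pi i)$. On the real axis, $M^*$ is the complex conjugate of $M$. Define the entire functions
$$\psi_s(v)=e^{-D(v-s)^2/2},\qquad\alpha_s=\psi_sMM^*,\qquad\Gamma_s=\psi_sM^*\tilde q,$$
$$\Delta_s(v)=\Gamma_s(v)-\Gamma_s(v+2\pi i).$$
By (4), they have Gaussian decay in every horizontal strip. For integer $j\ge0$, the function $e^{jv}$ has period $2\pi i$. Shifting the line of integration by $2\pi i$ therefore gives
$$\int e^{jv}\Delta_s\,dv=0,\qquad\int e^{jv}\tilde p\,\Delta_s\,dv=\int e^{jv}M\Gamma_s\,dv=\int e^{jv}\tilde q\,\alpha_s\,dv .$$
Thus
$$\int e^{jv}W(v)\,dv=0,\quad j=0,1,\dots,\qquad\text{for }\ W=\Delta_s\ \text{ and }\ W=\tilde p\,(\alpha_s+\Delta_s)-\tilde p_n\alpha_s.\tag{18}$$

*Step 2. Ensure positivity.*

By (4) and the three lines theorem in the strip $0\le\operatorname{Im}v\le\sqrt\lambda$, we have $|\tilde q(v+2\pi i)|\le e^{-c\lambda+O(\sqrt\lambda)}$ for real $v$. Also $|\psi_s(v+it)|=\psi_s(v)e^{Dt^2/2}$. Hence
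$$|\Delta_s(v)|\le\psi_s(v)\,e^{-(c-2\pi^2\gamma)\lambda+O(\sqrt\lambda)},\qquad v\in\mathbf R.\tag{19}$$

This is small compared with $\alpha_s$, except near zeros of $M$. We remove those places by means of a set with a very short period. Fix a real $v_0$ with $M(v_0)\ne0$, and apply Lemma 2.3 to $M$ with $\mu=\sqrt\lambda$. It gives $k'=O(\sqrt\lambda/\ell)$ zeros $v_j$. Let $\mathcal E$ be the set of real numbers at distance at least $L^{-3}$ from all the points $\operatorname{Re}v_j+mL^{-2}$, where $1\le j\le k'$ and $m\in\mathbf Z$.

The set $\mathcal E$ has period $L^{-2}$, and its complement occupies a fraction at most $2k'/L=o(1)$ of each period. By Lemma 2.3,
$$|M|\ge e^{-o(\sqrt\lambda)}L^{-3k'}\ge e^{-O(\sqrt\lambda)}\qquad\text{on }\mathcal E\cap[-\ell,\ell].$$
By (19), $|\Delta_s|=o(1)\,\alpha_s$ on this set.

Put $b=(\ell-\log\ell)/2$. Let $\chi:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $[-b,b]$ and to $0$ outside $[-b-1,b+1]$, with each derivative bounded uniformly in $n$. Set
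$$Z_s=\int_{\mathcal E}\chi(v-s)\alpha_s(v)\,dv .$$
Integration over $[s,s+L^{-2}]$ alone shows that $Z_s\ge e^{-O(\sqrt\lambda)}$.

Let $G_n$ be the law under which $\log x$ has density
$$\mathbf 1_{\mathcal E}(v)\int\frac{\chi(v-s)\,\alpha_s(v)}{Z_s}\,d\tilde H(s).\tag{20}$$
Define a measure $G_n''$ by the same formula with $\alpha_s+\operatorname{Re}\Delta_s$ in the numerator in place of $\alpha_s$. Then $dG_n''/dG_n=1+o(1)$ uniformly, so $G_n''$ is a positive measure. Let $G_n'$ be its normalization. All three measures are supported in $(0,X]$, where
$$X=e^{b+1}\max\operatorname{supp}H=O(\sqrt{L/\ell}).$$

*Step 3. Bound the error in the moments.*

For both functions $W$ in (18) and all integers $j\ge0$, we claim that
$$\Big|\int_{\mathcal E}e^{jv}\chi(v-s)W(v)\,dv\Big|\le C\ell\,e^{j(s+b+1)-Db^2/2}.\tag{21}$$
On the real axis $|W|\le C\psi_s$. Write $t=v-s$.

If $j\ge Db$, then $jt-Dt^2/2\le j(b+1)-Db^2/2$ for all $t\le b+1$. This gives (21).

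Let $j<Db$. For $|t|\ge b$,
$$jt-Dt^2/2\le jb-Db^2/2-D(|t|-b)^2/2 .$$
So replacing $\chi$ by $1$ causes an error of the size allowed in (21). The integral $\int_{\mathcal E}e^{jv}W\,dv$ is a mixture, with total weight at most one, of shifted trapezoidal sums with step $L^{-2}$. For real $|\tau|\le1$ we have $|W(v+i\tau)|\le e^{O(\lambda)}\psi_s(v)$. By (18) and Lemma 2.2, each of the sums has modulus at most
$$\exp\{-2\pi L^2+O(\lambda)+js+j^2/(2D)\}.$$
Since $j^2/(2D)\le Db^2/2=O(L)$, this proves (21).

Now $Db^2/2=(\gamma/8+o(1))L$. Take real parts in (21), divide by $Z_s$, and integrate in $s$. The case $j=0$, $W=\Delta_s$ shows that the mass of $G_n''$ differs from $1$ by at most $n^{-\gamma/8+o(1)}$. Hence normalization changes the $j$th moments by at most $n^{-\gamma/8+o(1)}X^j$. It follows that the signed measures
$$\nu_1=p\,G_n'-p_nG_n,\qquad\nu_0=(1-p)G_n'-(1-p_n)G_n$$
satisfy
$$\Big|\int x^j\,d\nu_y\Big|\le\epsilon_nX^j\quad\text{for all }j\ge0,\qquad\epsilon_n=n^{-\gamma/8+o(1)}.\tag{22}$$

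*Step 4. Check the convergence to $H$.*

For fixed $t>0$, the component of (20) with index $s$ puts mass at most $e^{-Dt^2/2+O(\sqrt\lambda)}$ outside $[s-t,s+t]$. Hence $G_n\to H$ weakly.

Suppose that $\tilde H$ has a continuous density $\eta$ whose support contains no zero of $M$. Since $L^{-2}=o(D^{-1/2})$, we have $Z_s=(1+o(1))|M(s)|^2\sqrt{2\pi/D}$ on that support. So (20) equals $\mathbf 1_{\mathcal E}(v)(\eta(v)+o(1))$ uniformly in $v$, and $G_n\to H$ in total variation.

The zeros of $M$ are isolated, so any absolutely continuous $\tilde H$ can be approximated in total variation by laws of this kind. The map $H\mapsto G_n$ is given by a Markov kernel and therefore does not increase total variation distance. This proves the convergence for all absolutely continuous $H$. The same conclusions hold for $G_n'$, because $dG_n'/dG_n\to1$ uniformly.

*Step 5. Compare the observed laws.*

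Since $p$ is nonconstant, $0<p<1$ everywhere. Hence $p_nG_n$ and $(1-p_n)G_n$ give mass bounded away from zero to a fixed interval $[0,X_0]$. Apply Jensen's inequality to their normalized restrictions to this interval. It shows that the density of $P_{p_n,G_n}$ at $(w,y)$ is at least $C^{-1}\varphi(w-m_y)$, where $m_y\in[0,X_0]$ is the mean of the corresponding restriction.

We use the identity
$$\int\frac{\varphi(w-x)\varphi(w-x')}{\varphi(w-m)}\,dw=e^{(x-m)(x'-m)} .$$
Together with (22) and the binomial formula, it bounds the chi-square divergence of $P_{p,G_n'}$ from $P_{p_n,G_n}$ by
$$C\sum_{y=0}^1\sum_{j\ge0}\frac1{j!}\Big(\int(x-m_y)^j\,d\nu_y\Big)^2\le2C\epsilon_n^2\,e^{(X+X_0)^2}=n^{-\gamma/4+o(1)}.$$
Since $\gamma>4$, this is $o(1/n)$. So the chi-square divergence of the $n$-fold products tends to zero, and so does their total variation distance. $\square$

**Remark 1.** In model (2), smoothness of the dose density does not help. The function $g(e^s)$ has period $2\pi i$ and a single simple pole $s_*$ in the strip $0<\operatorname{Im}s<2\pi$. By the residue theorem, $M(v)$ is a nonzero multiple of $\varphi((s_*-v)/\sigma_u)$. Thus $M$ has no zeros and $\mathcal E=\mathbf R$.

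Suppose that $\tilde H$ has an infinitely differentiable density $\eta$. Then $Z_s\sqrt{D/2\pi}\to|M(s)|^2$ with all derivatives, and so (20) converges to $\eta$ uniformly with all derivatives. Each differentiation of $\Delta_s$ costs only a power of $L$ in (19). Hence the same convergence holds for $G_n'$.

## 5. The minimax rate

### 5.1. Unrestricted dose–response function

**Theorem 5.1.** *Under (i) and (ii),*
$$\inf_{\widehat p}\ \sup_{p\in\mathcal P,\,G}\ \mathbf E\int_I|\widehat p-p|\,dG=\exp\left\{-(8\pi^2+o(1))\frac{\log n}{(\log\log n)^2}\right\},$$
*where the infimum is taken over all estimators. The estimator (17) attains this rate.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, fix $c>8\pi^2$. Take a nonconstant $p$ generated by some $g\le1/2$, and put $p_n=p+e^{-c\lambda}\in\mathcal P$. Apply Theorem 4.1 with $H$ uniform on $I$. For every function $\widehat p$,
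$$\int_I|\widehat p-p_n|\,dG_n+\int_I|\widehat p-p|\,dG_n'\ge e^{-c\lambda}\int_I\min(dG_n,dG_n')=(1-o(1))e^{-c\lambda}.$$
The two laws of the sample are at total variation distance $o(1)$. So one of the two risks is at least $(1/2-o(1))e^{-c\lambda}$. $\square$

### 5.2. Regression parameters

Let $\{p_\beta:\beta\in\Theta\}\subset\mathcal P$, where $\Theta$ is a subset of a Euclidean space, and let $\mathcal G$ be a class of dose distributions. We call the model *regular* if the following three assumptions hold.

(iii) $\sup_{x>0}|p_\beta(x)-p_{\beta'}(x)|\le C|\beta-\beta'|$ for all $\beta,\beta'\in\Theta$.

(iv) $\int_I|p_\beta-p_{\beta'}|\,dG\ge C^{-1}|\beta-\beta'|$ for all $\beta,\beta'\in\Theta$ and $G\in\mathcal G$.

(v) The function $p_\beta$ is nonconstant for some interior point $\beta$ of $\Theta$, and $\mathcal G$ contains a nonempty weakly open set.

**Theorem 5.2.** *Under (i)–(v),*
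$$\inf_{\widehat\beta}\ \sup_{\beta\in\Theta,\,G\in\mathcal G}\mathbf E\,|\widehat\beta-\beta|=\exp\left\{-(8\pi^2+o(1))\frac{\log n}{(\log\log n)^2}\right\}.$$
*The same holds for each single coordinate of $\beta$. The estimator (17) with $\mathcal P_0=\{p_\beta:\beta\in\Theta\}$ attains this rate.*

*Proof.* The upper bound follows from Theorem 3.1 and (iv).

Compactly supported laws are weakly dense, so the open set in (v) contains such a law $H$. Take $\beta$ as in (v) and fix $c>8\pi^2$. Obtain $\beta^{(n)}$ by changing the chosen coordinate of $\beta$ by $C^{-1}e^{-c\lambda}$, with $C$ from (iii). Theorem 4.1 applies to $p=p_\beta$ and $p_n=p_{\beta^{(n)}}$, and eventually $G_n,G_n'\in\mathcal G$. The two-point argument of Theorem 5.1 gives the lower bound. $\square$

It remains to verify regularity for the models used in practice. Let $d\ge1$ and
$$g_\beta(\xi)=\Psi(\beta_0+\beta_1\xi+\dots+\beta_d\xi^d).\tag{23}$$
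Here $\Psi:(0,\infty)\to[0,1]$ has a positive continuous derivative, and $t\Psi'(t)$ is bounded. Examples are $t/(1+t)$, $1-e^{-t}$, and any shift of the logistic or the normal distribution function. So (23) includes (2) and its linear-quadratic version.

**Corollary 5.1.** *Let $\Theta\subset(0,\infty)^{d+1}$ be compact and convex, with nonempty interior. Let $I_0,\dots,I_d\subset I$ be disjoint nondegenerate compact intervals. Fix $0<\kappa<1/(d+1)$, and let $\mathcal G$ consist of all $G$ with $G(I_j)\ge\kappa$ for every $j$. Then the conclusion of Theorem 5.2 holds in model (23).*

*Proof.* Each $p_\beta$ is strictly increasing. The laws that give mass greater than $\kappa$ to the interior of each $I_j$ form a nonempty weakly open set. This proves (v).

For $\beta,\beta'\in\Theta$ and a unit vector $\theta$, put
$$V(\xi)=\int_0^1\Psi'\Big(\sum_j(t\beta_j+(1-t)\beta_j')\xi^j\Big)dt,\qquad\Omega(x)=\mathbf E\Big[V(xe^u)\sum_j\theta_j(xe^u)^j\Big].$$
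Then $V>0$. The functions $\xi^jV(\xi)$, $0\le j\le d$, are uniformly bounded, because $t\Psi'(t)$ is bounded and the coordinates of points of $\Theta$ are bounded away from zero. So $\Omega$ is bounded and jointly continuous in $(x,\beta,\beta',\theta)$. For $\theta=(\beta-\beta')/|\beta-\beta'|$ we have $p_\beta-p_{\beta'}=|\beta-\beta'|\,\Omega$. This proves (iii).

We claim that $\Omega$ has at most $d$ zeros. Suppose that it vanishes at distinct points $e^{v_0},\dots,e^{v_d}$. Then the function
$$Y(s)=e^{-s^2/(2\sigma_u^2)}V(e^s)\sum_j\theta_je^{js}$$
is orthogonal to each $e^{v_rs/\sigma_u^2}$, $0\le r\le d$. It has $m\le d$ sign changes. Choose a nontrivial combination of $m+1$ of these exponentials that vanishes at the points of sign change. Such a combination has at most $m$ real zeros, counted with multiplicity. So it changes sign exactly where $Y$ does, and it cannot be orthogonal to $Y$. This proves the claim.

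By compactness, $\max_j|\Omega(x_j)|\ge c_0>0$ for all $x_j\in I_j$ and all $\beta,\beta',\theta$. Choose each $x_j$ to minimize $|\Omega|$ on $I_j$. Then $|\Omega|\ge c_0$ on the whole of some $I_j$. Thus $\int_I|\Omega|\,dG\ge c_0\kappa$, which is (iv). $\square$

The condition on $G$ in Corollary 5.1 is a uniform version of the assumption in [9] that $x$ is not concentrated at $d$ or fewer points.

**Remark 2.** For $\Psi(t)=t/(1+t)$, it is the combination of the two errors that destroys the rate $n^{-1/2}$. If $\delta=0$, then $x$ is observed and the problem is a smooth parametric regression. If $u=0$, the estimating functions
$$\Big\{y-(1-y)\sum_j\beta_jx^j\Big\}x^re^{-x^2/4},\qquad r=0,\dots,d,$$
are unbiased and linear in $\beta$. Their matrix $\big(\mathbf E(1-y)x^{j+r}e^{-x^2/4}\big)_{j,r}$ is positive definite uniformly over $\Theta\times\mathcal G$. Lemma 2.1 turns them into bounded functions of $(w,y)$, which give a $\sqrt n$-consistent estimator.

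**Remark 3.** Theorem 5.2 also covers the probit model in log-dose with classical error only. There $p_\beta(x)=\int_{-\infty}^{\beta_0+\beta_1\log x}\varphi(t)\,dt$, and $\Theta$ is a nondegenerate compact rectangle on which $\beta_1>0$. These functions belong to $\mathcal P$ for any auxiliary $\sigma_u<1/\max_\Theta\beta_1$. The difference of two of them is a linear function of $\log x$ times a positive, rapidly decreasing factor. So (iii)–(v) follow as in Corollary 5.1 with $d=1$.

## 6. Conclusion

For binary regression with normal classical and lognormal Berkson errors and an unspecified dose distribution, the minimax risk is given by (3). The constant $8\pi^2$ does not depend on the error variances, on the form of the dose–response function, or on the number of its parameters.

Both bounds come from the same balance. Using $D$ poles per unit of log-dose approximates the branch cut of the risk function with error $e^{-2\pi^2D}$. It also multiplies the sampling error by about $e^{D\ell^2/8}$. A sample of size $n$ can afford $D=(4+o(1))L/\ell^2$ and no more.

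Consequently, the $\sqrt n$ theory of [9] and [18] cannot be extended to the radio-epidemiological model uniformly over a neighbourhood of any dose distribution. Strongly consistent estimation is nevertheless possible without modelling that distribution.

The result has several limits. It determines only the leading term of the logarithm of the risk. The exponent $8\pi^2/(\log\log n)^2$ falls below $1/2$ only when $\log\log n>4\pi$, so (3) does not predict the error in a cohort of realistic size. Faster convergence at a particular fixed $G$ is not excluded. Heteroscedastic errors and the numerical computation of (17) were not studied.
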